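# Multi-trait Bayesian fine mapping without an LD matrix: the exact loss of posterior information

Claude

*Autonomous unpublished manuscript*

*Abstract:* Bayesian fine mapping with more than one causal variant requires the linkage disequilibrium (LD) matrix of the study sample, which is often unavailable. We determine how much of the posterior is lost when $q$ traits are analyzed jointly and no LD information is supplied. For causal variants with standardized effect vectors $b_1,\dots,b_s$, put
$$\varepsilon=\sum_{i<j}\frac{\langle b_i,b_j\rangle^2}{q+\|b_i\|^2+\|b_j\|^2}.$$
For every prior and $q\ge2s$, we construct a posterior from the z-scores alone whose expected Kullback–Leibler divergence from the individual-level posterior is at most $9s^3\,\mathbb E\varepsilon$. The bound holds for every LD matrix and any number of variants. We prove a lower bound of the same order for every distribution of effects, and show that the sharp constant is $1/2$ for sign-symmetric priors when $q$ is large and $\varepsilon=o(q)$. For a Gaussian slab of variance $h$, the minimax loss converges to $\frac{s(s-1)}4\log\frac{(1+h)^2}{1+2h}$ when the number of variants is polynomial in $q$. When that number is unrestricted, the limit is $\frac{s(s-1)}4\frac{h^2}{1+2h}$. We also give a closed-form LD-free Bayes factor and a limit on resolution that no sample size removes.

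## 1. Introduction

Bayesian variable selection is the standard approach to genetic fine mapping, where a few causal variants must be found among many highly correlated ones (Hormozdiari et al., 2014; Wang et al., 2020). Its output consists of posterior inclusion probabilities (PIPs) and credible sets. Multi-trait versions share information across phenotypes (Kichaev et al., 2017; Zou et al., 2023). Canida et al. (2022) stressed that different causal variants act on different subsets of traits. They proposed a three-level spike-and-slab prior to model this, together with a subset PIP to identify the affected traits. Their method takes individual-level genotypes as input, and their theory assumes an orthogonal design.

All of these posteriors depend on the LD matrix of the study sample. Studies routinely release z-scores but much less often release this matrix, and replacing it by a reference panel can seriously miscalibrate the PIPs (Benner et al., 2017; Kanai et al., 2022). The known exception is a region with one causal variant, where the posterior does not involve LD (Maller et al., 2012). This is a main reason why the single-variant assumption remains in wide use.

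In this paper we ask how well any method can reproduce the posterior for several causal variants from the z-scores alone. The answer is governed by the heterogeneity that Canida et al. set out to model. LD enters the likelihood only through the inner products between the effect vectors of different causal variants, and these are small when the variants have different trait profiles.

We obtain three results.

1. For an arbitrary prior, we construct an LD-free posterior and bound its loss by an explicit overlap of the effect vectors. The bound involves neither the LD matrix nor the number of variants. It is optimal for every distribution of effects, and we identify its leading constant (Theorems 3.1 and 3.2).
2. For a Gaussian slab, we give a closed-form LD-free Bayes factor. Selecting the causal variants with it costs only an additive amount of evidence, and such a cost cannot be avoided (Theorem 3.3).
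3. We find the exact minimax loss for the Gaussian slab. It grows logarithmically in the signal strength when the number of variants is polynomial in the number of traits, and linearly when it is unrestricted (Theorem 3.4).

To our knowledge these are the first results on the minimax accuracy of a fine-mapping posterior under unknown LD.

Section 2 reviews how LD enters the posterior. Section 3 states the methods and theorems, Section 4 compares them with earlier work, and Section 5 discusses their limits. All proofs are in the Supplement.

## 2. Review of the role of LD in Bayesian fine mapping

Consider the regression of $q$ traits on $p$ variants in $n$ individuals. The residual vectors are independent $N_q(0,\Sigma)$, and $\Sigma$ is treated as known. Scale the columns $x_j$ of the genotype matrix $X$ to unit length, and multiply the responses and coefficients on the right by $\Sigma^{-1/2}$. The model becomes
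$$Y=XB+\Xi,\qquad Z=X^TY,\qquad R=X^TX, \tag{2.1}$$
where $\Xi$ has independent standard normal entries. Here $Z$ is the $p\times q$ matrix of decorrelated z-scores and $R=(r_{ij})$ is the LD matrix. We allow $R$ to be any correlation matrix, including a singular one.

The rows of $B$ are $b_1,\dots,b_p$, and $S=\{j:b_j\ne0\}$ is the set of causal variants. Subscripts such as $Z_S$ and $R_{SS}$ select rows or blocks. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean or Frobenius inner product and norm.

Let $P_{B,R}$ be the law of $Z$. The likelihood ratio against $B=0$ is
$$L_R(B)=\exp\Big\{\langle B,Z\rangle-\tfrac12\|B\|^2-\sum_{i<j}r_{ij}\langle b_i,b_j\rangle\Big\}. \tag{2.2}$$
For a prior $\nu$, the posterior from individual-level data is $\Pi_R(dB\mid Z)\propto L_R(B)\,\nu(dB)$. With one causal variant the last sum in (2.2) vanishes, which is the observation of Maller et al. (2012).

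We refer to two particular priors.

- **The Gaussian slab.** A set $S$ of size $s$ is drawn from an arbitrary distribution $\pi$, which may encode groups or annotations. Its rows are independent $N_q(0,hI)$. The variance $h$ is on the z-score scale, so it is proportional to the sample size.
- **The three-level prior** of Canida et al. (2022). Group indicators and within-group indicators select variants. A selected variant receives an $N_q(0,h\Sigma)$ effect on the original trait scale. Each coordinate is then retained with a variant-specific probability $\pi^{(\omega)}$, drawn independently from a Beta distribution.

We call a prior *sign-symmetric* if it is invariant under changing the sign of any row. Both priors above have this property. Throughout,
$$d=\frac{s(s-1)}2,\qquad \varphi=\frac{h^2}{1+2h}.$$

## 3. A new LD-free posterior for multi-trait fine mapping

### 3.1 The loss

An *LD-free posterior* is any probability kernel $Q(dB\mid Z)$. It may depend on the prior but not on $R$. We measure its accuracy by
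$$\mathrm{Loss}(Q,R)=\mathbb E\,\mathrm{KL}\big(\Pi_R(\cdot\mid Z)\,\big\|\,Q(\cdot\mid Z)\big),\qquad V(\nu)=\inf_Q\sup_R\mathrm{Loss}(Q,R), \tag{3.1}$$
where the expectation is over $B\sim\nu$ and $Z\sim P_{B,R}$. Thus $V(\nu)$ is the value of knowing the LD matrix, in nats.

Define the *overlap* of an effect matrix, and a remainder term, by
$$\varepsilon(B)=\sum_{i<j}\frac{\langle b_i,b_j\rangle^2}{q+\|b_i\|^2+\|b_j\|^2},\qquad \delta(B)=\min\Big\{1,\frac{1+\varepsilon(B)}q\Big\}^{1/4}. \tag{3.2}$$
Constants $C_s$ depend only on $s$.

### 3.2 An LD-free likelihood and its optimality

There are two ways to remove $R$ from (2.2). One is to move $B$ to a nearby matrix with orthogonal rows. The other uses the trait directions orthogonal to the rows of $B$. If $B$ is the true value, the z-scores in those directions are $N(0,R)$, so their sample covariance $\widehat R_B$ estimates $R_{SS}$.

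The optimal combination of the two has a simple form. Append the columns $\sqrt{q/2}\,I$ to $B_S$, orthogonalize the rows of the enlarged matrix while keeping their lengths, and call the first $q$ columns of the result $\widetilde B$. Let $\widetilde U$ be the off-diagonal part of $\widetilde B\widetilde B^T$, and put
$$f(B,Z)=\exp\Big\{\langle\widetilde B,Z_S\rangle-\tfrac12\|\widetilde B\|^2-\tfrac12\langle\widetilde U,\widehat R_B\rangle-c(B)\Big\}. \tag{3.3}$$
The explicit correction $c(B)$ makes the null expectation of $f$ at most one for every $R$. We then take $Q(dB\mid Z)\propto f(B,Z)\,\nu(dB)$. Section 2 of the Supplement gives the details, the modification for very large overlap, and a refinement that attains the best constant.

**Theorem 3.1 (Upper bound for every prior).** *Suppose that $B$ has at most $s\ge2$ nonzero rows under $\nu$, and that $q\ge2s$. The number of variants is arbitrary.*

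*(a) There is an explicit LD-free posterior with $\sup_R\mathrm{Loss}(Q,R)\le9s^3\,\mathbb E\,\varepsilon(B)$.*

*(b) If $\nu$ is sign-symmetric, there is one with*
$$\sup_R\mathrm{Loss}(Q,R)\le\tfrac12\,\mathbb E\big[\varepsilon(B)\{1+C_s\delta(B)\}\big].$$

For the converse, let $\nu_0$ be any distribution on $s\times q$ matrices with $\mathbb E\|B\|^2<\infty$. Let $\nu_N$ be the prior on $p=Ns$ variants that picks one of $N$ disjoint groups of size $s$ uniformly and draws its effects from $\nu_0$.

**Theorem 3.2 (Lower bound for every distribution of effects).** *For all $s\ge2$, $q\ge1$ and $\nu_0$,*
$$\liminf_{N\to\infty}V(\nu_N)\ \ge\ \max\Big\{\frac{\mathbb E\,\varepsilon(B)}{72s^2},\ \tfrac12\,\mathbb E\big[\varepsilon(B)\{1-C_s\delta(B)\}\big]\Big\}.$$

**REMARKS:**

1. Fix $s$ and let $q\ge2s$. The two theorems show that the loss vanishes uniformly over the number and prior location of the variants *if and only if* $\mathbb E\varepsilon(B)\to0$. For sign-symmetric effects with $q\to\infty$ and $\varepsilon(B)=o(q)$ uniformly, the worst-case loss is $(\frac12+o(1))\,\mathbb E\varepsilon(B)$.

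2. If the traits have uncorrelated residuals and the causal variants act on disjoint subsets of traits, then $\varepsilon(B)=0$. Nothing is lost, at any signal strength.

3. Consider the three-level prior with fixed $h$, conditioned on selecting at most $s$ variants. Put $\pi_k=\mathbb E(\pi^{(\omega)})^k$, and let $\lambda$ be the smallest eigenvalue of the residual correlation matrix. The selected rows are independent and centered, with covariance
$$h\{\pi_2I+(\pi_1-\pi_2)\Sigma^{-1/2}\mathrm{diag}(\Sigma)\Sigma^{-1/2}\}\preceq(h\pi_1/\lambda)I.$$
Hence $\mathbb E\langle b_i,b_j\rangle^2\le q(h\pi_1/\lambda)^2$ and $\mathbb E\varepsilon(B)\le d\,(h\pi_1/\lambda)^2$. For $\lambda$ bounded away from zero, LD is unnecessary whenever the signal *averaged over traits*, $h\pi_1$, is small. The total signal $qh\pi_1$ may be arbitrarily large.

4. A single-trait study can release the z-scores of $m$ simulated Gaussian noise phenotypes in place of its LD matrix. This is the case $q=m+1$ with scalar effects $\beta_j$, for which $\varepsilon=\sum_{i<j}\beta_i^2\beta_j^2/(m+1+\beta_i^2+\beta_j^2)$. The required $m$ does not depend on $p$.

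### 3.3 A closed-form Bayes factor and the limit of resolution

Under the Gaussian slab, the Bayes factor of a set $T$ against the null model is
$$\mathrm{BF}_T=\det(I+hR_{TT})^{-q/2}\exp\Big\{\frac h2\,\mathrm{tr}\big[Z_T^T(I+hR_{TT})^{-1}Z_T\big]\Big\}.$$
For $a>-1/4$, let $\varrho(a)=(\sqrt{1+4a}-1)/2$ and $\psi(a)=2\varrho(a)-\log\{1+\varrho(a)\}$. Applying $\psi$ to eigenvalues, define the LD-free Bayes factor
$$\widetilde{\mathrm{BF}}_T=\exp\Big\{\frac q2\Big[\mathrm{tr}\,\psi\Big(\frac hqZ_TZ_T^T\Big)-h|T|\Big]\Big\}. \tag{3.4}$$

Let $P_S$ be the law of $Z$ given the causal set $S$, with the effects integrated out. Let $\mathcal D(S,T)=-\log\int\sqrt{dP_S\,dP_T}$ be the Bhattacharyya separation under the true $R$.

**Theorem 3.3 (Selection without LD).** *Let $q\ge1$, $h>0$ and $|S|=s$.*

*(a) For every $R$, $T$ and $Z$ we have $\widetilde{\mathrm{BF}}_T\le\mathrm{BF}_T$. Moreover, $\mathbb E_S\log(\mathrm{BF}_S/\widetilde{\mathrm{BF}}_S)\le2s^2\varphi$.*

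*(b) Let $\widehat S$ maximize (3.4) over sets of size $s$. For every $R$ and $t>0$,*
$$P_S(\widehat S\ne S)\le\frac{2s^2\varphi}t+\sum_{T\ne S}e^{t/2-\mathcal D(S,T)}.$$

*(c) There is an absolute constant $c>0$ such that, for $\tau=c/\sqrt q$, there are two $3\times3$ LD matrices $R^+$ and $R^-$ with $r_{12}=1-\tau^2$ and the following properties. Under either matrix,*
$$\mathcal D(\{1,3\},\{2,3\})\ge\tfrac q2\log(1+\tau^2\varphi/8).$$
*Yet every LD-free rule selects a wrong set with probability at least $0.45$ under $(R^+,\{1,3\})$ or under $(R^-,\{2,3\})$.*

With known LD, the usual error bound is $\sum_{T\ne S}e^{-\mathcal D(S,T)}$. Part (b) says that an additional separation of order $s^2\varphi$ compensates for the missing matrix, whatever $p$ is. Part (c) shows that order $\varphi$ is necessary when $h\le q$.

Part (c) also shows that more individuals cannot make up for too few traits. As $h\to\infty$, the two proxies are distinguished with certainty if LD is known. Without LD, proxies with $1-r^2$ of order $1/q$ can remain indistinguishable.

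### 3.4 The exact value of the LD matrix

The lower bound in Theorem 3.2 uses a very large number of competing groups. With fewer variants, all plausible models are close to one another and are affected by essentially the same $d$ errors in the estimated LD. The loss is then smaller, and it can again be computed exactly.

**Theorem 3.4 (Exact minimax loss).** *Consider the Gaussian slab with $s\ge2$ and $h>0$ fixed, and let $q\to\infty$.*

*(a) If $\log p=o(q^{1/30})$, then for every sequence of distributions $\pi$ on causal sets,*
$$V(\nu)\ \longrightarrow\ \frac{s(s-1)}4\,\log\frac{(1+h)^2}{1+2h}\ =\ \frac d2\log(1+\varphi).$$

*(b) Without a restriction on the number of variants,*
$$\sup_{p,\pi}V(\nu)\ \longrightarrow\ \frac{s(s-1)}4\,\frac{h^2}{1+2h}\ =\ \frac d2\,\varphi.$$

Part (a) allows $p$ to be any power of $q$. It requires no eigenvalue or identifiability condition, so the posterior may be spread over many proxies. Although all $p(p-1)/2$ entries of $R$ are unknown, the limit equals the one for a known causal set. For $s=2$ and $h=30$, the limit in (a) is about $1.4$ nats and the limit in (b) is about $7.4$ nats.

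### 3.5 Posterior inference: PIP, subset PIP and Bayesian false discovery rate

Let $\gamma=\{\sup_R\mathrm{Loss}(Q,R)/2\}^{1/2}$. By the Pinsker and Jensen inequalities, for every $R$,
$$\mathbb E\sup_A\big|Q(A\mid Z)-\Pi_R(A\mid Z)\big|\le\gamma. \tag{3.5}$$
The original coefficients are $B\Sigma^{1/2}$. Hence (3.5) covers all PIPs and all $p(2^q-1)$ subset PIPs simultaneously.

A false discovery proportion is a $[0,1]$-valued function of $B$. So if a list of variants or variant–trait pairs is chosen to have Bayesian false discovery rate at most $\alpha$ under $Q$, its actual rate, averaged over the prior, is at most $\alpha+\gamma$. Similarly, a $(1-\alpha)$ credible set under $Q$ has prior-averaged coverage at least $1-\alpha-\gamma$.

## 4. Other related methods

- **Fine mapping from summary statistics.**
  - Maller et al. (2012), and the colocalization test of Giambartolomei et al. (2014), avoid LD by allowing one causal variant per trait. Theorem 3.1 removes this restriction at an explicit cost.
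  - Zhu and Stephens (2017), Zou et al. (2022) and Yang et al. (2023) work with an external LD estimate, regularizing it or detecting inconsistencies with the z-scores. Our constructions use no such estimate.
- **Theory for reference panels.** The closest minimax results we know are those of Li, Cai and Li (2022). They obtain rates for estimation and inference with one trait, a reference panel, and a Gaussian design with bounded eigenvalues. They also find that power need not tend to one as the signal grows, which parallels Theorem 3.3(c). We treat the whole posterior, allow arbitrary LD, and obtain exact constants.
- **Ideas used in the proofs.**
  - Statistics whose null expectation is at most one are e-values. See Grünwald, de Heide and Koolen (2024) for their logarithmic regret and Grünwald (2023) for a related notion of posterior.
  - Our orthogonalization is a weighted form of that of Löwdin (1950). It is the optimal map for the Bures–Wasserstein distance (Bhatia, Jain and Lim, 2019). Wipf and Rao (2007) noted the special role of orthogonal rows in joint sparse recovery with a known design.
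  - Logarithms of information ratios are familiar in fixed dimension (Clarke and Barron, 1990), and our lower bound in Theorem 3.4(a) follows the argument of Efroimovich (1979). The main work is the upper bound, which is uniform over degenerate LD matrices with $p\gg q$.

## 5. Discussion

We have characterized what multi-trait fine mapping loses without an LD matrix. The worst-case loss is determined by the overlap of the trait profiles of the causal variants. Heterogeneous effects make selection across traits harder to model, but they also reduce the need for LD information.

The results have limits. All traits are measured on the same individuals, the noise is Gaussian, and $\Sigma$ is known. The loss is averaged over the prior, so it does not address prior misspecification. The dependence on $s$ in the non-asymptotic bounds and the exponent $1/30$ have not been optimized, and we do not determine the transition between the two limits in Theorem 3.4. Finally, (3.3) and (3.4) are inexpensive to evaluate, but we make no claim about the cost of searching over models and have not evaluated the methods on data.

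---

# Supplementary Material

## 1. Two lemmas

**Lemma S1.** *Let $f(B,Z)>0$ satisfy $\mathbb E_{0,R}f(B,Z)\le1$ for all $B$ and $R$. Put $m_f=\int f\,d\nu$, $m_R=\int L_R\,d\nu$ and $Q_f=f\nu/m_f$. Then $\mathbb E(m_f/m_R)\le1$ and*
$$\mathrm{Loss}(Q_f,R)\le\mathbb E\log\{L_R(B)/f(B,Z)\}.$$

*Proof.* The marginal law of $Z$ has density $m_R$ with respect to $P_{0,R}$, so $\mathbb E(m_f/m_R)=\mathbb E_{0,R}\,m_f\le1$. The loss is the expectation, at the true $B$, of
$$\log\frac{d\Pi_R}{dQ_f}=\log\frac{L_R}f+\log\frac{m_f}{m_R}. \tag{S1.1}$$
The last term has nonpositive mean by Jensen's inequality. ∎

**Lemma S2.** *Let $F$ be an $s\times k$ matrix with nonzero rows and $k\ge s$. Let $A=FF^T$, with diagonal part $D=\mathrm{diag}(a_i)$, and put*
$$e=\sum_{i<j}\frac{A_{ij}^2}{a_i+a_j},\qquad M=D^{-1/2}(D^{1/2}AD^{1/2})^{1/2}D^{-1/2}.$$
*There is a matrix $F^\circ$ with $F^\circ F^{\circ T}=D$ and $F=MF^\circ$. It satisfies*
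$$(\min_ia_i)\,\|M-I\|^2\le\|F-F^\circ\|^2\le\frac{4e}{\{1+\lambda_{\min}(M)\}^2}\le4e.$$

*Proof.* Take a polar decomposition $D^{1/2}F=(D^{1/2}AD^{1/2})^{1/2}O$ with $OO^T=I$, and set $F^\circ=D^{1/2}O$. Then $F=MF^\circ$ and $A=MDM$. With $\Delta=M-I$,
$$\rho^2:=\|F-F^\circ\|^2=\mathrm{tr}(\Delta D\Delta)=\tfrac12\sum_{i,j}\Delta_{ij}^2(a_i+a_j).$$
This gives the first inequality. Since $A-D=\Delta D+D\Delta+\Delta D\Delta$,
$$\langle A-D,\Delta\rangle=\mathrm{tr}\{D^{1/2}\Delta(I+M)\Delta D^{1/2}\}\ge\{1+\lambda_{\min}(M)\}\rho^2.$$
By Cauchy–Schwarz, the left side is at most $\sqrt{2e}\sqrt{2\rho^2}$. Finally, $M\succeq0$. ∎

## 2. Proof of Theorem 3.1

By Lemma S1, it suffices to construct $f(B,\cdot)$ for each $B$, with null mean at most one, and to bound its *regret* $\mathbb E_{B,R}\log(L_R/f)$. All choices of subspaces and polar factors are made measurably.

If $B$ has at most one nonzero row, take $f=L_R(B)$, which does not involve $R$. Otherwise restrict $B$, $Z$ and $R$ to the support of $B$. We may assume that the support has size $s\ge2$, because the bounds increase with $s$. Write $\varepsilon=\varepsilon(B)$ and $U_{ij}=\langle b_i,b_j\rangle$.

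**Large overlap.** Suppose $\varepsilon>q/(144s^2)$. Apply Lemma S2 to $F=B$ and put
$$f_0(B,Z)=\exp\{\langle B^\circ,Z\rangle-\tfrac12\|B\|^2\}. \tag{S2.1}$$
By (2.2), this equals $L_R(B^\circ)$ for every $R$, so its null mean is one. Since $\|R\|_{op}\le s$, its regret is
$$\tfrac12\|X(B-B^\circ)\|^2\le2s\sum_{i<j}\frac{U_{ij}^2}{\|b_i\|^2+\|b_j\|^2}. \tag{S2.2}$$
Let $e_{ij}$ be the $(i,j)$ term of $\varepsilon$. Because $2|U_{ij}|\le\|b_i\|^2+\|b_j\|^2$, the corresponding summand in (S2.2) is at most $e_{ij}+\frac12\sqrt{qe_{ij}}$. The regret is therefore at most
$$2s\big(\varepsilon+\tfrac12\sqrt{qd\varepsilon}\big)\le(2s+6\sqrt2\,s^3)\varepsilon\le9s^3\varepsilon.$$

**The construction for moderate overlap.** Suppose $\varepsilon\le q/(144s^2)$. Apply Lemma S2 to $F=[B,\sqrt{q/2}\,I]$, for which $e=\varepsilon$. Write $F^\circ=[\widetilde B,H]$, $\rho_1=\|B-\widetilde B\|$ and $\rho_2=\|H-\sqrt{q/2}\,I\|$. The lemma gives $\|M-I\|\le\sqrt{8\varepsilon/q}<1$. Hence $\widetilde B=M^{-1}B$ and
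$$\rho_1^2+\rho_2^2\le\frac{4\varepsilon}{(2-\sqrt{8\varepsilon/q})^2}\le4\varepsilon. \tag{S2.3}$$
The rows of $F^\circ$ are orthogonal, so $\widetilde U$ is minus the off-diagonal part of $HH^T-(q/2)I$. Therefore
$$\|\widetilde U\|\le(\sqrt{2q}+\rho_2)\rho_2\le\tfrac32\sqrt q\,\rho_2\le\frac q{4s}. \tag{S2.4}$$

Choose $m\le q-s$ orthonormal directions in $\mathbb R^q$ that are orthogonal to the rows of $B$. Let $\widehat R_B$ be the uncentered sample covariance of $Z$ along them. Under both $P_{0,R}$ and $P_{B,R}$, the matrix $m\widehat R_B$ is Wishart with scale $R$ and $m$ degrees of freedom, and it is independent of $\langle\widetilde B,Z\rangle$.

For a symmetric $\Lambda$ with off-diagonal part $\widetilde U$, define
$$f=\exp\{\langle\widetilde B,Z\rangle-\tfrac12\|\widetilde B\|^2-\tfrac12\langle\Lambda,\widehat R_B-I\rangle-c\}.$$
Let $y_1,\dots,y_s$ be the eigenvalues of $R^{1/2}\Lambda R^{1/2}/m$, and suppose they exceed $-1$. Using $\langle\Lambda,R-I\rangle=\langle\widetilde U,R\rangle$ and the Gaussian and Wishart Laplace transforms, we get
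$$\log\mathbb E_{0,R}f=\frac m2\sum_a\{y_a-\log(1+y_a)\}-c, \tag{S2.5}$$
$$\mathbb E_{B,R}\log(L_R/f)=\tfrac12\|X(B-\widetilde B)\|^2+c. \tag{S2.6}$$

**Part (a).** Take $m=q-s\ge q/2$, $\Lambda=\widetilde U$ and $c=s^2\|\widetilde U\|^2/(2m)$. By (S2.4), $\sum_ay_a^2\le s^2\|\widetilde U\|^2/m^2\le1/4$. Since $y-\log(1+y)\le y^2$ for $|y|\le1/2$, the right side of (S2.5) is nonpositive. By (S2.3), (S2.4) and (S2.6), the regret is at most
$$\tfrac s2\rho_1^2+\tfrac94s^2\rho_2^2\le9s^2\varepsilon.$$

**Part (b).** Here $C$ depends only on $s$. If $\delta=\delta(B)$ exceeds a small constant depending on $s$, part (a) suffices. So assume that $\delta$ is small.

Reserve $m_0=\lceil q\delta^2\rceil$ of the $q-s$ orthogonal directions as a pilot sample, and take $m=q-s-m_0$. Let $R_0$ have unit diagonal and off-diagonal entries equal to the pilot sample covariances, clipped to $[-1,1]$. Put
$$\Lambda=\Lambda(R_0)=\widetilde U-\mathrm{diag}\Big(\sum_j\widetilde U_{ij}(R_0)_{ij}\Big),\qquad v(R_0,R)=\mathrm{tr}[\{\Lambda(R_0)R\}^2],$$
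$$c=\frac{v(R_0,R_0)+C_1\delta\|\widetilde U\|^2}{4m}.$$
Equations (S2.5) and (S2.6) hold conditionally on the pilot.

Let $\xi=\|R_0-R\|$. It is bounded, so Bernstein's inequality gives $P(\xi>t)\le Ce^{-m_0t^2/C}$ for all $t>0$. Consequently,
$$\mathbb E\xi\le C/\sqrt{m_0},\qquad\log\mathbb Ee^{t\xi}\le C\big(t/\sqrt{m_0}+t^2/m_0\big)\quad(t\ge0).$$
Both $v(R_0,R)$ and $v(R,R)$ differ from $v(R_0,R_0)$ by at most $C\|\widetilde U\|^2\xi$.

We have $|y_a|\le C\delta^2$, and $y-\log(1+y)\le y^2/2+|y|^3$ for $|y|\le1/2$. Put $\zeta=\|\widetilde U\|^2/(4m)$, so that $\zeta\le C\varepsilon$. The right side of (S2.5) is then at most $\zeta(C\xi+C\delta^2-C_1\delta)$. Averaging over the pilot gives
$$\log\mathbb E_{0,R}f\le\zeta\big(C/\sqrt{m_0}+C\varepsilon/m_0+C\delta^2-C_1\delta\big).$$
Since $1/\sqrt{m_0}\le\delta$ and $\varepsilon/m_0\le\delta^2$, this is nonpositive when $C_1$ is large enough.

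By (S2.6), the regret is at most
$$\tfrac12\|X(B-\widetilde B)\|^2+\frac{v(R,R)+C\delta\|\widetilde U\|^2}{4m}.$$
Now replace $B$ by $\sigma B$, where $\sigma$ is a diagonal matrix of independent random signs. Then $\widetilde B$ becomes $\sigma\widetilde B$ and $\widetilde U$ becomes $\sigma\widetilde U\sigma$. Cross terms vanish on averaging. The first term therefore averages to $\rho_1^2/2$, and $v(R,R)$ averages to
$$\sum_{i<j}\widetilde U_{ij}^2\,\mathrm{tr}\left[\left\{\begin{pmatrix}-r_{ij}&1\\1&-r_{ij}\end{pmatrix}\begin{pmatrix}1&r_{ij}\\r_{ij}&1\end{pmatrix}\right\}^2\right]=2\sum_{i<j}\widetilde U_{ij}^2(1-r_{ij}^2)^2\le\|\widetilde U\|^2.$$
The first inequality in (S2.4) gives $\zeta\le(1+C\delta)\rho_2^2/2$. By (S2.3), the averaged regret is at most $(1+C\delta)\varepsilon/2$. Sign symmetry of $\nu$ completes the proof. ∎

## 3. Proof of Theorem 3.2

We use the following standard fact. If $R$ is given a prior independent of $B$, the average loss is minimized by the conditional law $\bar\Pi$ of $B$ given $Z$. Hence
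$$V(\nu)\ge\mathbb E\,\mathrm{KL}(\Pi_R\|\bar\Pi)=I(B;R\mid Z). \tag{S3.1}$$

**A prior on LD.** Let $R$ be block diagonal, with independent blocks $R(\theta)$ for the $N$ groups. Within a block, set
$$r_{ij}=\kappa(\theta_{ij}),\qquad\kappa(x)=\frac{\tanh(2sx)}{2s},\qquad\theta_{ij}\overset{iid}\sim N(0,\sigma^2),\qquad\sigma^2=\frac1{16s^2\sqrt q}.$$
Then $R(\theta)\succeq I/2$, $0<\kappa'\le1$, and $\kappa'(x)\ge1-4s^2x^2$.

**Reduction to one block.** Let $\bar p(z\mid B)$ be the density of one block's z-scores, averaged over $\theta$. Put $\bar L(B)=\bar p(Z\mid B)/\bar p(Z\mid0)$, evaluated in the block that carries $B$. Then $\bar\Pi\propto\bar L\,\nu_N$. Writing $\bar m$ for its normalizing constant,
$$I(B;R\mid Z)=\mathbb E\log(L_R/\bar L)+\mathbb E\log\bar m-\mathbb E\log m_R.$$
The middle term is a Kullback–Leibler divergence, so it is nonnegative.

The quantity $m_R$ is the average of the $N$ block Bayes factors, and those of the null blocks have conditional mean one. Thus $\mathbb E\log m_R\le\mathbb E\log(1+\mathrm{BF}/N)$, where $\mathrm{BF}$ belongs to the causal block. Since $\mathbb E\log\mathrm{BF}\le\frac s2\mathbb E\|B\|^2<\infty$ and $\mathbb E(1/\mathrm{BF})=1$, dominated convergence shows that this bound tends to zero.

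It remains to bound $\mathbb E\log(L_R/\bar L)$ from below in a single block, with $B$ fixed.

**A shift argument.** Let $\mu(\cdot\mid Z,B)$ be the posterior density of $\theta$, and let $U=(\langle b_i,b_j\rangle)_{i<j}$. By Bayes' formula, $1/\bar L$ is the posterior mean of $1/L_{R(\theta)}$. Hence
$$\frac{L_{R(\theta)}}{\bar L}=\int e^{U\cdot\{\kappa(\theta')-\kappa(\theta)\}}\mu(\theta'\mid Z,B)\,d\theta'.$$
Translate $\theta'$ by a vector $t=t(B)$, apply Jensen's inequality under $\mu(\cdot\mid Z,B)$, and take expectations. This gives
$$\mathbb E\log\frac{L_R}{\bar L}\ge\mathbb E\big[U\cdot\{\kappa(\theta+t)-\kappa(\theta)\}\big]-\mathbb E\,\mathrm{KL}(P_{B,R(\theta)}\|P_{B,R(\theta+t)})-\frac{\|t\|^2}{2\sigma^2}. \tag{S3.2}$$

Let $A=BB^T+(q/2)I$, with diagonal part $D=\mathrm{diag}(a_i)$. For $\alpha\in[0,1]$, choose $t_{ij}=\alpha U_{ij}/(a_i+a_j)$. Then
$$U\cdot t=\alpha\varepsilon,\qquad\|t\|^2\le\alpha^2\varepsilon/q,\qquad\|t\|_\infty\le\alpha/2.$$

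Let $\Delta=R(\theta+t)-R(\theta)$, so that $|\Delta_{ij}|\le|t_{ij}|$. Let $\lambda\in[\frac12,1]$ be the smaller of the least eigenvalues of these two matrices, and put $w=\|D^{-1/2}AD^{-1/2}\|_{op}$. The Gaussian divergence formula and a second-order bound for $\log\det$ give
$$\mathrm{KL}\le\frac{q\|\Delta\|^2}{4\lambda^2}+\frac{\|\Delta B\|^2}{2\lambda}\le\frac{\mathrm{tr}(\Delta A\Delta)}{2\lambda^2}\le\frac{w\alpha^2\varepsilon}{2\lambda^2}.$$
Using the lower bound on $\kappa'$, the right side of (S3.2) is at least
$$\alpha\varepsilon\Big\{1-\frac1{4\sqrt q}-4s^2\|t\|_\infty^2-\frac{\alpha w}2\,\mathbb E\lambda^{-2}-\frac{8s^2\alpha}{\sqrt q}\Big\}. \tag{S3.3}$$

We always have $w\le s$. With $\alpha=1/(24s^2)$, the expression in braces is at least $1/3$. This proves the first bound.

For the second bound, take $\alpha=0$ if $\delta(B)=1$, and $\alpha=1$ otherwise. In the latter case $\|t\|_\infty\le\delta^2$, $w\le1+\sqrt{8\varepsilon/q}$ and $q^{-1/4}\le\delta$. Also $\lambda\ge1-s(\|\theta\|_\infty+\|t\|_\infty)$, so $\mathbb E\lambda^{-2}\le1+C_s\delta$. Then (S3.3) is at least $\frac12\varepsilon(1-C_s\delta)$. Averaging over $B$ finishes the proof. ∎

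## 4. Proof of Theorem 3.3

**Part (a).** We have $\varrho+\varrho^2=a$ and $\psi'=1/(1+\varrho)$. Thus $\psi$ is concave, and so is $A\mapsto\mathrm{tr}\,\psi(A)$.

Put $A=hZ_TZ_T^T/q$, $H=hR_{TT}$ and $A_0=H+H^2$. The tangent plane of $\mathrm{tr}\,\psi$ at $A_0$, evaluated at $A$, is
$$\mathrm{tr}\,H-\log\det(I+H)+\mathrm{tr}\{A(I+H)^{-1}\}=h|T|+\tfrac2q\log\mathrm{BF}_T.$$
Concavity gives $\widetilde{\mathrm{BF}}_T\le\mathrm{BF}_T$.

Now take $T=S$ and $\Delta=A-A_0$. The generating function of the Catalan numbers gives $\psi'(a)=\int_0^4(1+xa)^{-1}\mu(dx)$, where $\mu$ is the Marchenko–Pastur law with ratio one. Hence minus the second derivative of $\mathrm{tr}\,\psi$ at $N\succeq0$, in direction $\Delta$, is
$$\mathcal Q(N)=\int x\,\mathrm{tr}[\{(I+xN)^{-1}\Delta\}^2]\,\mu(dx).$$
This is decreasing in $N$ in the semidefinite order. In an eigenbasis of $N$, let $\varrho_a$ be the value of $\varrho$ at the $a$th eigenvalue. The divided differences of $\psi'$ give
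$$\mathcal Q(N)=\sum_{a,b}\frac{\Delta_{ab}^2}{(1+\varrho_a)(1+\varrho_b)(1+\varrho_a+\varrho_b)}.$$

Replacing $N$ by $(1-t)N$ multiplies each factor in the denominator by at least $\sqrt{1-t}$. Since $A_0+t\Delta\succeq(1-t)A_0$, Taylor's formula yields
$$\log\frac{\mathrm{BF}_S}{\widetilde{\mathrm{BF}}_S}=\frac q2\int_0^1(1-t)\,\mathcal Q(A_0+t\Delta)\,dt\le q\,\mathcal Q(A_0).$$

Let $k_1,\dots,k_s$ be the eigenvalues of $H$, which sum to $sh$. Under $P_S$, the matrix $A$ is a Gaussian sample covariance with mean $A_0$. So
$$q\,\mathbb E\Delta_{ab}^2=(1+1_{a=b})\,k_ak_b(1+k_a)(1+k_b),$$
and the expected logarithm is at most
$$\sum_{a,b}\frac{k_ak_b}{1+k_a+k_b}+\sum_a\frac{k_a^2}{1+2k_a}.$$
The first sum is at most $s^2\varphi$, by concavity in each argument separately. The second is at most $(sh)^2/(1+2sh)\le s^2\varphi$, by superadditivity.

**Part (b).** By (a) and Markov's inequality, $\widetilde{\mathrm{BF}}_S\ge e^{-t}\mathrm{BF}_S$ except with probability at most $2s^2\varphi/t$. On this event, $\widehat S=T$ implies $\mathrm{BF}_T\ge e^{-t}\mathrm{BF}_S$. Markov's inequality for the square root of the likelihood ratio gives
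$$P_S(\mathrm{BF}_T\ge e^{-t}\mathrm{BF}_S)\le e^{t/2-\mathcal D(S,T)}. \tag{S4.1}$$
A union bound proves (b).

**Part (c).** Let $e$ be a unit vector orthogonal to the two causal columns. Define the two designs by
$$R^+:\quad\langle x_1,x_3\rangle=\tau,\qquad x_2=x_1-\tau x_3+\tau e;$$
$$R^-:\quad\langle x_2,x_3\rangle=-\tau,\qquad x_1=x_2+\tau x_3-\tau e.$$
In both, all columns have unit length and $r_{12}=1-\tau^2$.

For one trait, put $\xi=(Z_2-Z_1+\tau Z_3)/\tau=e^TY$. In both cases $\xi$ is standard normal and independent of the two causal z-scores. Those two z-scores have covariance $R_{SS}+hR_{SS}^2=(1+h)\{I+O(\tau)\}$.

Consequently $(Z_1/\sqrt{1+h},\,Z_3/\sqrt{1+h},\,\xi)$ has covariance $I+O(\tau)$ in both cases, uniformly in $h$. This vector is a fixed invertible transformation of the data. So the divergence between the two laws of $Z$ is at most $Cq\tau^2=Cc^2$. For small $c$, their total variation distance is at most $0.1$, which proves the claim about errors.

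For the separation, consider $R^+$; the other case is symmetric. Project $Y$ onto $e$ and onto the unit vector in $\mathrm{span}(x_1,x_3)$ orthogonal to $x_3$. With $a=h(1-\tau^2)$ and $b=h\tau^2$, the two causal sets give the covariances
$$\begin{pmatrix}1+a&0\\0&1\end{pmatrix},\qquad\begin{pmatrix}1+a&\sqrt{ab}\\\sqrt{ab}&1+b\end{pmatrix}.$$
Projection can only decrease $\mathcal D$. For $\tau^2\le1/2$ we therefore obtain
$$\mathcal D\ge\frac q2\log\frac{1+a+b/2+ab/4}{\sqrt{(1+a)(1+a+b)}}\ge\frac q2\log\Big\{1+\frac{ab}{4(1+h)}\Big\}\ge\frac q2\log\Big(1+\frac{\tau^2\varphi}8\Big).\qquad∎$$

## 5. Proof of Theorem 3.4

### 5.1 Part (b)

Under the Gaussian slab, $\langle b_i,b_j\rangle/\sqrt q$ has variance $h^2$ and bounded moments of every order. Also $\|b_i\|^2/q\to h$ in probability. Hence $\mathbb E\varepsilon\to d\varphi$ and $\mathbb E(\varepsilon\delta)\to0$. Theorems 3.1(b) and 3.2 now give the result.

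### 5.2 The lower bound in part (a)

**Fixed dimension and known causal set.** First fix $p$ and $S$, and put $h_i=h1_{i\in S}$. Give the $r_{ij}$ independent densities $\omega^{-1}\cos^2\{\pi x/(2\omega)\}$ on $[-\omega,\omega]$, where $\omega=q^{-1/3}$. For large $q$, $R$ is positive definite. The prior Fisher information is $O(q^{2/3})$.

With the effects integrated out, the columns of $Z$ are independent $N(0,R+R\,\mathrm{diag}(h_i)R)$. The Fisher information for $r_{ij}$ is $(1+o(1))\mathcal J_{ij}$, where
$$\mathcal J_{ij}=\frac{q(1+h_i+h_j)^2}{(1+h_i)(1+h_j)}.$$
A density with Fisher information matrix $\mathcal J$ has differential entropy at least $\frac12\log\det(2\pi e\mathcal J^{-1})$. This is Stam's inequality; see Dembo, Cover and Thomas (1991). Apply it to the posterior of $r$, whose expected Fisher information is the sum of the prior and the average likelihood information. The Jensen and Hadamard inequalities then give
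$$\mathsf H(r\mid Z)\ge\tfrac12\sum_{i<j}\log(2\pi e/\mathcal J_{ij})-o(1).$$

If $B$ is also observed, estimate $r_{ij}$ by
$$\frac{\langle Z_i,Z_j\rangle-\langle b_i,b_j\rangle}{q(1+h_i+h_j)}.$$
Given $r$, the numerator is a sum of $q$ independent terms. Each has mean $(1+h_i+h_j)r_{ij}+O(\omega^2)$ and variance $1+h_i+h_j+O(\omega)$. The mean squared error is therefore $(1+o(1))/\{q(1+h_i+h_j)\}$. The Gaussian maximum entropy bound gives
$$\mathsf H(r\mid Z,B)\le\tfrac12\sum_{i<j}\log\frac{2\pi e}{q(1+h_i+h_j)}+o(1).$$
On subtracting, all pairs not contained in $S$ cancel. We obtain
$$I(B;R\mid Z)\ge\tfrac d2\log(1+\varphi)-o(1). \tag{S5.1}$$

**General $p$ and $\pi$.** Fix $p'>\max(d,s)$. By averaging over random colorings, there is a coloring of the variants with $p'$ colors under which $S$ has $s$ distinct colors with $\pi$-probability at least $1-d/p'$. Make variants of the same color identical, and give the $p'$ distinct columns the prior above.

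Since $S$ is a function of $B$, we have $I(B;R\mid Z)\ge I(B;R\mid Z,S)$. Equations (S3.1) and (S5.1) give
$$\liminf V(\nu)\ge(1-d/p')\,\tfrac d2\log(1+\varphi).$$
Now let $p'\to\infty$.

### 5.3 The upper bound in part (a)

We construct one estimate of $R$ whose error is essentially the same on all plausible causal sets. We then correct the plug-in likelihood for this shared error.

Constants depend only on $s$ and $h$, and all asymptotic statements are uniform in $R$ and $S$. Steps 1–5 are conditional on $S$. Put
$$\ell=\log(pq),\qquad\eta=\ell^5/\sqrt q,\qquad k=\lceil(h^2s^4+2)\ell^4\rceil,\qquad K_T=hX_TX_T^T.$$
The assumption on $p$ gives $\sqrt q\,\eta^{3/2}\to0$ and $\sqrt\eta=o(\ell^{-4})$.

The columns of $Y$ are independent $N(0,I+K_S)$. Split them into a pilot sample of size $q_0=\lceil q/\ell\rceil$ and a main sample of size $q_1=q-q_0$. For $i=0,1$, write $Y^{(i)}$ and $Z^{(i)}$ for the corresponding columns, and $\widehat C_i=Y^{(i)}Y^{(i)T}/q_i$.

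A Gaussian sample covariance in dimension $k'$, based on $N\ge k'+x$ observations with bounded covariance, has operator norm error at most $C\sqrt{(k'+x)/N}$ with probability at least $1-2e^{-x}$ (Vershynin, 2018, Section 4.7). By a union bound, with probability tending to one,
$$\|(\widehat C_i-I-K_S)_{\mathcal V}\|\le C\eta\qquad(i=0,1) \tag{S5.2}$$
for every subspace $\mathcal V$ spanned by at most $k+2s$ columns of $X$. The subscript denotes compression to $\mathcal V$. The deterministic bounds below hold on this event and on the events of Step 1.

**Step 1: candidate sets.** Compute (3.4) from the pilot sample for all $T$ with $\pi(T)>0$. Let $T_0$ be a maximizer. Let $\mathcal T$ contain the sets whose log Bayes factor is within $(s+1)\ell$ of the maximum.

By Theorem 3.3(a) and Markov's inequality, with probability tending to one,
$$\widetilde{\mathrm{BF}}_S\ge e^{-\ell/2}\mathrm{BF}_S,\qquad\max_T\mathrm{BF}_T\le p^se^{\ell/2}\mathrm{BF}_S.$$
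Then $S\in\mathcal T$, and each $T\in\mathcal T$ satisfies $\mathrm{BF}_T\ge e^{-(s+2)\ell}\mathrm{BF}_S$. By (S4.1) and a union bound, all such $T$ have pilot separation at most $C\ell$, with probability tending to one.

The eigenvalues of $I+K_T$ lie in $[1,1+sh]$. By strong concavity of $\log\det$ on this range, the pilot separation is at least $q_0\|K_T-K_S\|^2/C$. Thus
$$\|K_T-K_S\|\le C\ell/\sqrt q\qquad(T\in\mathcal T). \tag{S5.3}$$

The minimum of $h\|X_T-X_SO\|^2$ over orthogonal $O$ is at most $\|K_T^{1/2}-K_S^{1/2}\|^2$. By the inequality of Powers and Størmer (1970), this is at most the trace norm of $K_T-K_S$, a matrix of rank at most $2s$. So there are orthogonal matrices $O_T$, with $O_S=I$, such that
$$\|X_T-X_SO_T\|\le C\sqrt\eta\qquad(T\in\mathcal T). \tag{S5.4}$$

**Step 2: a family of LD estimates.** For a real diagonal $p\times p$ matrix $D$, put $K=XDX^T$. Whenever the argument of $\psi'$ has spectrum above $-1/4$, define
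$$R_i(D)=q_i^{-1}Z^{(i)}\,\psi'\big(q_i^{-1}Z^{(i)T}DZ^{(i)}\big)\,Z^{(i)T}.$$
This is computable from $Z$. It equals $X^TGX$, where $G=q_i^{-1}Y^{(i)}\psi'(q_i^{-1}Y^{(i)T}KY^{(i)})Y^{(i)T}$.

Compress all matrices to a subspace as in (S5.2) that contains the ranges of $K$ and $K_S$. Then
$$G=\widehat C_i^{1/2}\,\psi'\big(\widehat C_i^{1/2}K\widehat C_i^{1/2}\big)\,\widehat C_i^{1/2}.$$
Since $\psi'(a)+a\psi'(a)^2=1$, we have $G+GKG=\widehat C_i$. At $(K,\widehat C_i)=(K_S,I+K_S)$ the formula gives $G=I$.

Lipschitz scalar functions act on symmetric matrices as Lipschitz maps for the Frobenius norm, with the same constant. So if $\|K-K_S\|=O(\eta)$, then $G$ is defined and $\|G-I\|=O(\eta)$. Expanding the quadratic equation gives
$$\mathcal H(G-I)=\widehat C_i-I-K+O(\eta^2),\qquad\text{where }\ \mathcal H(A)=A+K_SA+AK_S. \tag{S5.5}$$

The operator $\mathcal H$ on symmetric matrices is self-adjoint, with spectrum in $[1,1+2sh]$. Define the inner product $\langle A,A'\rangle_*=\langle A,\mathcal H^{-1}A'\rangle$. For a set $J$ of variants, let $\mathcal W_J=\mathrm{span}\{x_jx_j^T:j\in J\}$. Let $P_J$ be the $*$-orthogonal projection onto the complement of $\mathcal W_J$.

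**Step 3: choosing which unit-length constraints to impose.** For symmetric $s\times s$ matrices $A$, define the quadratic form
$$\Phi_{S,J}[A]=h^2\,\|P_J(X_SAX_S^T)\|_*^2.$$
We identify it with a positive semidefinite operator. Its trace is at most $h^2s^4$, and it depends on $X$ only through the Gram matrix of the columns in $S\cup J$.

Let $\widehat\Phi_{T,J}$ be the same form with $T$ in place of $S$, computed from vectors whose Gram matrix is $R_0(\mathrm{diag}(h1_{T_0}))$. This is a function of the pilot z-scores. For $T\in\mathcal T$, $J\supseteq T_0$ with $|J|\le k$, and $\|A\|\le1$, we claim that
$$\big|\widehat\Phi_{T,J}[A]-\Phi_{S,J}[O_TAO_T^T]\big|\le C\sqrt\eta. \tag{S5.6}$$

To see this, work in the span of the columns in $S\cup T\cup J$, and use the vectors $G^{1/2}x_j$. Both forms are squared distances to a subspace. The map $W\mapsto G^{1/2}WG^{1/2}$ carries one subspace onto the other. By Step 2 and (S5.3), it changes the relevant norms by a factor $1+O(\eta)$. By (S5.4), the points whose distances are measured differ by $O(\sqrt\eta)$. This proves (S5.6).

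Choose $J\supseteq T_0$ with $|J|\le k$ to minimize $\mathrm{tr}\,\widehat\Phi_{T_0,J}+|J|/\ell^4$. Comparison with $J=T_0$ shows that $|J|+s\le k$ for large $q$. Comparison with $J\cup S$, together with (S5.6), then gives
$$\mathrm{tr}\,\Phi_{S,J}-\mathrm{tr}\,\Phi_{S,J\cup S}\le C\ell^{-4}.$$
Write $P=P_{J\cup S}$ and $\Phi=\Phi_{S,J\cup S}$. By Pythagoras' theorem,
$$\|(P_J-P)(X_SAX_S^T)\|_*\le C\ell^{-2}\|A\|. \tag{S5.7}$$

**Step 4: the final estimate and its error.** Over diagonal $D$ supported on $J$, consider the concave function
$$\mathrm{tr}\,\psi\big(q_1^{-1}Z^{(1)T}DZ^{(1)}\big)-\mathrm{tr}\,D.$$
Let $\widehat D$ be a stationary point and put $\widehat R=R_1(\widehat D)=X^T\widehat GX$. If there is none, put $\widehat R=I$.

This function depends only on $K=XDX^T\in\mathcal W_J$, and its derivative in direction $W$ is $\langle G-I,W\rangle$. Take $K=K_{T_0}+W$ with $\|W\|=C_2\eta$. By (S5.2), (S5.3) and (S5.5), the derivative is at most $C\eta\|W\|-\|W\|^2/C+O(\eta^3)$. This is negative when $C_2$ is a large constant. By concavity, stationary points exist and all lie inside this ball.

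Stationarity says that $\mathcal H(\widehat G-I)$ is $*$-orthogonal to $\mathcal W_J$. Applying $P_J$ to (S5.5) therefore gives, on the span of the columns in $J\cup S$,
$$\mathcal H(\widehat G-I)=P_J(\widehat C_1-I-K_S)+P_J(K_S-K_{T_0})+O(\eta^2). \tag{S5.8}$$

Define the scaled errors $t_T=h\sqrt{q/2}\,(\widehat R-R)_{TT}$. Since $\|\widehat G-I\|=O(\eta)$ on the span of the columns in $J\cup S\cup T$, (S5.4) gives
$$\max_{T\in\mathcal T}\|t_T-O_T^Tt_SO_T\|\le C\sqrt q\,\eta^{3/2}=o(1). \tag{S5.9}$$

Take the $*$-inner product of (S5.8) with $h\sqrt{q/2}\,X_SAX_S^T$. We have $P(K_S-K_{T_0})=0$, so by (S5.3) and (S5.7) the second term contributes $O(1/\ell)$. In the first term we may replace $P_J$ by $P$. Indeed, the main sample is independent of $J$, so the change has conditional mean zero and conditional variance $O(\ell^{-4})$. Hence
$$\langle A,t_S\rangle=h\sqrt{q/2}\,\big\langle P(X_SAX_S^T),\ \widehat C_1-I-K_S\big\rangle_*+o_P(1). \tag{S5.10}$$

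**Step 5: the limiting law.** For a matrix $B$ with support $T$, put
$$u(B)=\frac{B_TB_T^T-qhI}{h\sqrt{2q}}.$$
At the true $B$, this is asymptotically a standard Gaussian element of the space of symmetric $s\times s$ matrices. The pilot traits contribute $o_P(1)$ to it.

For one trait, write $y=X_S\beta+g$. Then
$$yy^T-I-K_S=X_S(\beta\beta^T-hI)X_S^T+N,$$
where $\mathbb E(N\mid\beta)=0$ and $\mathrm{Var}\langle W,N\rangle=2\langle W,\mathcal HW\rangle$ for symmetric $W$.

Given the pilot sample, (S5.10) therefore expresses $(u,t_S)$, up to $o_P(1)$, as a normalized sum $(u',t')$ of independent vectors of fixed dimension with uniformly bounded moments. Its covariance differs by $o(1)$ from that of
$$(u,t)=(u,\ \Phi u+\Phi^{1/2}\xi),\qquad u,\xi\text{ independent standard Gaussians}. \tag{S5.11}$$
The central limit theorem applies uniformly.

We next bound $\Phi$. It vanishes on diagonal matrices, so its rank is at most $d$. Take $A=(e_ie_j^T+e_je_i^T)/\sqrt2$ for a pair of causal variants with correlation $r$. Replacing $K_S$ by the smaller matrix $h(x_ix_i^T+x_jx_j^T)$ can only increase the $*$-norm.

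In the orthogonal directions $x_i\pm x_j$, the matrix $x_ix_j^T+x_jx_i^T$ has eigenvalues $\pm(1\pm r)$. The matrix $x_ix_i^T+x_jx_j^T$, which lies in $\mathcal W_S$, has eigenvalues $1\pm r$. With $\alpha_\pm=(1\pm r)^2/\{1+2h(1\pm r)\}$, we get
$$\Phi[A]\le\frac{h^2}2\min_z\{(1-z)^2\alpha_++(1+z)^2\alpha_-\}=\frac{2h^2}{\alpha_+^{-1}+\alpha_-^{-1}}\le\varphi.$$
The last step uses the convexity of $x\mapsto x^{-2}+2hx^{-1}$. If $|r|=1$, the minimum is zero. Hence $\mathrm{tr}\,\Phi\le d\varphi$, and
$$\det(I+\Phi)^{1/2}\le c_*:=(1+\varphi)^{d/2}. \tag{S5.12}$$

**Step 6: the posterior and its loss.** Fix $M>0$. For $B$ with support $T$, define
$$f_1(B,Z)=\exp\Big\{\langle B,Z\rangle-\tfrac12\|B\|^2-\tfrac12\big\langle B_TB_T^T-qhI,\ \widehat R_{TT}-I\big\rangle+\tfrac12\widehat\Phi_{T,J}[u(B)]\Big\}$$
when $T\in\mathcal T$ and $\|u(B)\|\le M$. Set $f_1=0$ otherwise. The kernel $Q_1\propto f_1\nu$ is well defined and LD-free. On the support of $f_1$,
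$$\log(f_1/L_R)=-\langle u,t_T\rangle+\tfrac12\widehat\Phi_{T,J}[u].$$

For the analysis, multiply this ratio by a factor that does not depend on $B$:
$$w(B)=\frac{f_1(B,Z)}{L_R(B)}\exp\Big\{\tfrac12\big\langle t_{T_0},(I+\widehat\Phi_{T_0,J})^{-1}t_{T_0}\big\rangle\Big\},\qquad\bar w=\int w\,d\Pi_R.$$
Then $dQ_1/d\Pi_R=w/\bar w$.

Let $\mathcal G$ be the event that $\|t_T\|+\|\widehat\Phi_{T,J}\|_{op}\le M$ for all $T\in\mathcal T$. For fixed $R$, it is determined by $Z$. Let $\mathcal A=\mathcal G\cap\{S\in\mathcal T,\ \|u\|\le M\}$. By the preceding steps,
$$\lim_{M\to\infty}\limsup_{q\to\infty}\ \sup_RP(\mathcal A^c)=0.$$

On $\mathcal A$, the value of $|\log w|$ at the true $B$ is bounded in terms of $M$. By (S5.6), (S5.7) and (S5.9), on this event $\log w=\Gamma(u',t')+o_P(1)$, where
$$\Gamma(u,t)=-\langle u,t\rangle+\tfrac12\Phi[u]+\tfrac12\langle t,(I+\Phi)^{-1}t\rangle.$$

Under (S5.11), we have $\mathbb E\Gamma=-\mathrm{tr}\,\Phi+\frac12\mathrm{tr}\,\Phi+\frac12\mathrm{tr}\,\Phi=0$. The exponential of the first two terms of $\Gamma$ is a density that changes the law of $t$ to $N(0,\Phi)$. Therefore, given $\Phi$,
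$$\mathbb Ee^\Gamma=\det(I+\Phi)^{1/2}\le c_*.$$

The variable $\Gamma(u',t')$ has bounded second moment and mean $o(1)$. Boundedness on $\mathcal A$ and the central limit theorem now give
$$\mathbb E[-1_{\mathcal A}\log w]\le CP(\mathcal A^c)^{1/2}+o(1),\qquad\mathbb E[1_{\mathcal A}w]\le c_*+o(1).$$
These bounds are uniform in $S$, so they also hold under the full prior. Since $\mathcal G$ is determined by $Z$,
$$\mathbb E[1_{\mathcal A}\bar w]\le\mathbb E[1_{\mathcal G}\bar w]=\mathbb E[1_{\mathcal G}w]=\mathbb E[1_{\mathcal A}w].$$
Using $\log\bar w\le\log c_*+\bar w/c_*-1$, we conclude that
$$\mathbb E\big[1_{\mathcal A}\log(\bar w/w)\big]\le\log c_*+CP(\mathcal A^c)^{1/2}+o(1). \tag{S5.13}$$

It remains to handle $\mathcal A^c$. Let $Q_0\propto f_0\nu$, with $f_0$ given by (S2.1) for all $B$. Given $B$, the variable $\log(L_R/f_0)$ is $N(\rho^2/2,\rho^2)$, where $\rho=\|X(B-B^\circ)\|$. Each $\langle b_i,b_j\rangle^2/\|b_i\|^2$ is distributed as $h\chi_1^2$, so (S2.2) shows that $\rho$ has bounded moments. By (S1.1) and $\mathbb E(m_{f_0}/m_R)\le1$, the positive part of $\log(d\Pi_R/dQ_0)$ has bounded second moment.

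Finally, take $Q=(1-\gamma)Q_1+\gamma Q_0$ with $0<\gamma<1$. Use $Q\ge(1-\gamma)Q_1$ on $\mathcal A$ and $Q\ge\gamma Q_0$ on $\mathcal A^c$. By (S5.13) and Cauchy–Schwarz,
$$\mathrm{Loss}(Q,R)\le\log c_*-\log(1-\gamma)+\{C+\log(1/\gamma)\}P(\mathcal A^c)^{1/2}+o(1),$$
uniformly in $R$. Let $q\to\infty$, then $M\to\infty$, and then $\gamma\to0$. This gives $\limsup V(\nu)\le\frac d2\log(1+\varphi)$, which matches the lower bound of Section 5.2. ∎
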